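# A Near-Tight Lower Bound on the Reward–Cost Frontier of Sequential User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper counts the action profiles that are optimal in the multi-play bandit model of Chen and Xie (2022) as one parameter, the scale of the movement costs, varies. With $K$ plays and $M$ arms, the model is described by $O(KM)$ numbers, while the bipartite graph that solves it has $K^2M$ edges. For positive reward means, a list of $K^2M+1$ profiles always suffices to contain an exactly optimal profile for every scale. We show that this is nearly tight. For every $\epsilon>0$ and $M\ge C_\epsilon\log K$, we construct instances with finite costs that need $\Omega_\epsilon(K^{2-\epsilon}M)$ profiles. Both stochastic resources and logarithmically many arms are necessary for this growth: $KM+1$ profiles suffice for deterministic resources, and $K2^M$ always suffice. The construction replays a smaller instance $R^2$ times while enlarging it by a factor of only $R^{1+o(1)}$.

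## Introduction

Sequential user-centric selection is a multi-play bandit model introduced by Chen and Xie (2022). Several plays may share an arm, each arm holds a random amount of resource, and each play pays a movement cost that depends on the arm. Their algorithm `OffOptActPrf` finds an optimal action profile by matching the $K$ plays to $K$ copies of each arm. Their learning algorithm `OnLinActPrf` solves this matching problem again in every time slot.

One matching answers the question for one exchange rate between reward and cost. Chen and Xie control this rate in their experiments by a factor $\eta$ that multiplies all costs. One may want the answer for every $\eta$ at once.

**Example 1** *A ridesharing fleet knows its travel distances and the distribution of requests at each location. The price $\eta$ of fuel changes from day to day. The fleet would like to store a short list of profiles that contains an optimal one for every price.*

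**Example 2** *Consider two plays and three arms with reward means $1,2,3$. Each arm always has two units of resource. The cost vectors of the plays are $(0,1,3)$ and $(0,3,7)$. As $1/\eta$ passes $1,2,3,4$, the optimal profile runs through $(1,1),(2,1),(3,1),(3,2),(3,3)$.*

Example 2 extends to $K(M-1)+1$ profiles, about one for each cost parameter. The first question is: *Can stochastic resources force a much longer list?* The graph of Chen and Xie has $K$ times as many edges as there are costs. The second question is: *Can a much smaller graph of the same form do the same work for every cost scale?* Our contributions are:

- We prove that if the means are positive and every resource distribution has at most $s$ support points, then $1+K\min\{Ms,\,2^M-2\}$ profiles suffice.
- For $s\le K$, $M\ge3$ and every $\epsilon\in(0,1)$, we construct instances that need $c_\epsilon KM\min\{s^{1-\epsilon},2^{c_\epsilon M}\}$ profiles. This is the main result.
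- We deduce that, for $M\ge C_\epsilon\log K$, the $K^2M$ edges cannot be reduced by a power of $K$ in any complete bipartite graph that carries rewards on its arm-side nodes and is exact for every cost scale. We also deduce a lower bound for learners that use a fixed list of profiles.

These are worst-case results about exact optimality. The instances use costs of very different magnitudes.

## Related Work

**Modeling perspective.** Multi-play bandits go back to Anantharam, Varaiya, and Walrand (1987). The model of Chen and Xie has been extended to probing (Xu et al. 2025) and to prioritized sharing (Xie et al. 2026), and the latter work proves regret lower bounds. Both extensions build on the same matching reduction, and solve it for fixed parameters. We study how the solution depends on a parameter. We know of no earlier lower bound for this model beyond the elementary one in Example 2.

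**Algorithmic perspective.** Parametric shortest paths can have superpolynomially many breakpoints (Carstensen 1983; Mulmuley and Shah 2001). Those constructions give each edge its own slope, whereas here the slope depends only on the arm-side node. For a matroid of rank $r$ on $n$ elements, the worst case is $\Theta(nr^{1/3})$ (Dey 1998; Eppstein 1998). Cong, Xu, and Zhou (2026) use this bound to compute trade-off curves in allocation problems. It would give $K^{4/3}M$ in our setting, but it does not cover costs that depend on both the play and the arm, and our instances exceed it.

Several ideas below are borrowed. The bound $KMs$ adapts the rank potential that Ieong et al. (2005) used for singleton congestion games. Optimality is certified by assignment prices (Shapley and Shubik 1971). Replaying a smaller instance inside a larger one follows Zadeh (1973) and Carstensen (1983). The replays are scheduled in the order of Morton (1966), for the locality that also makes it useful in cache-oblivious algorithms (Frigo et al. 1999). No outside theorem is needed in the proofs.

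## System Model & Problem Formulation

### System Model

**Arm model.** Arm $m\in[M]$ has a reward mean $\mu_m>0$ and a random positive integer amount of resource $D_m$. Write $P_{m,j}=\mathbb P[D_m\ge j]$. When $n$ plays pull the arm, their total expected reward is
$$\mu_m\mathbb E[\min\{n,D_m\}]=\sum_{j=1}^n\mu_mP_{m,j}.$$

**Play model.** Play $k\in[K]$ pays a finite cost $c_{k,m}\ge0$ for pulling arm $m$. An action profile $\boldsymbol a\in[M]^K$ has total expected reward $G(\boldsymbol a)$ and total cost $C(\boldsymbol a)$. At cost scale $\eta>0$, its utility is $G(\boldsymbol a)-\eta C(\boldsymbol a)$.

### The Frontier Problem

Put $\lambda=1/\eta$ and
$$\mathrm{OPT}(\lambda)=\max_{\boldsymbol a}\{\lambda G(\boldsymbol a)-C(\boldsymbol a)\}.$$
The *frontier size* is the number of linear pieces of this convex function on $(0,\infty)$. It equals the length of the shortest list that contains an optimal profile for every cost scale.

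Call a set of parameters *separated* if no solution is optimal at two of them. A separated set has at most one point in each piece, and one interior point from each piece gives a separated set. So the frontier size is also the largest size of a separated set.

Let $F(K,M,s)$ be the largest frontier size when every $D_m$ has at most $s$ support points. Replacing $D_m$ by $\min\{D_m,K\}$ changes no utility, so $s=K$ is the unrestricted case. All logarithms have base 2. Proofs are in the appendix.

## The Offline Optimization Problem

### Bipartite Graph Representation

It is convenient to allow hard capacities and forbidden arms.

**Definition 1** *In a* seat system, *each arm has a nonempty finite set of seats with real values, and each play has a set of permitted arms with nonnegative costs. An* assignment *sends each play to a permitted arm and occupies, on each arm, as many seats as that arm has plays. At least one assignment must exist. The reward $G$ is the total value of the occupied seats, and $C$ is the total cost.*

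Frontier size is defined as before. The graph of Chen and Xie is the seat system in which arm $m$ has the $K$ values $\mu_mP_{m,1}\ge\dots\ge\mu_mP_{m,K}$. The next lemma goes in the other direction.

**Lemma 1** *If a seat system has $K$ plays, at most $M$ arms and at most $s$ distinct values on each arm, then its frontier size is at most $F(K,M,s)$.*

By Lemma 1, it is enough to construct seat systems. We first record how large their frontiers can be.

**Lemma 2** *A seat system with $K$ plays, $M$ arms and $V$ distinct seat values has frontier size at most $1+K\min\{V-1,\,2^M-2\}$.*

Lemma 2 shows that a frontier much larger than $KM$ needs many distinct values on the same arm, which means stochastic resources.

### Prices and Timetables

We certify optimality by giving each arm $m$ a price $\pi_m$.

**Lemma 3** *Fix $\lambda>0$ and prices $\pi$. Suppose that some assignment satisfies both conditions below.*

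1. *Each play $k$ uses a permitted arm that maximizes $\lambda\pi_m-c_{k,m}$.*
2. *On each arm $m$, seats of value above $\pi_m$ are occupied and seats of value below $\pi_m$ are empty.*

*Then the optimal assignments are exactly those satisfying both conditions.*

Next we make a play follow a prescribed route as $\lambda$ grows. Fix $X,Q\ge1$ and $\Lambda>2QX$. For an integer $\tau\ge0$, *phase* $\tau$ is the range $\Lambda^\tau\le\lambda\le X\Lambda^\tau$.

A *timetable* lists the permitted arms of a play as a sequence of *stops*. A stop is one arm, or a set of arms with a common price. The first stop is always open and costs 0. The other stops have increasing opening phases, and a stop that opens in phase $\sigma$ costs $\Lambda^\sigma/2$. The *current stop* is the last one that has opened.

**Lemma 4** *Suppose that, in some phase, all stops have prices in $[0,Q]$, and the price of the current stop exceeds that of every earlier stop by at least 1. Then the current stop is the unique stop maximizing $\lambda\pi_m-c_{k,m}$.*

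Timetables give a simple way to repeat a system.

**Lemma 5** *Let $\mathcal S$ have $K_0$ plays, $M_0$ arms, $N_0$ seats and frontier size $F_0$. Let $K\ge K_0$ and $M\ge M_0+2$. There is a seat system with $K$ plays, at most $M$ arms, at most $N_0$ distinct values on each arm, and frontier size at least*
$$\lfloor K/K_0\rfloor\,\lfloor (M-2)/M_0\rfloor\,F_0 .$$

Lemma 5 sends every batch of plays through every copy of the arms. It spends new arms on each copy, so by itself it cannot beat the order $KM$.

### Scheduling the Replays

To save arms, we stack copies of the seats of $\mathcal S$ as *layers* on the same arms. We take $R$ batches of plays, and let batch $i$ use layer $j$ for each of the $R^2$ pairs $(i,j)$. Layer $j$ comes into use only when other plays fill the layers above it. The difficulty is to adjust this filling about $R^2$ times with only $R^{1+o(1)}$ groups of plays. We first describe the schedule combinatorially.

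**Phases.** Fix integers $b\ge2$ and $r\ge1$, and put $R=b^r$. For $i\in\{0,\dots,R-1\}$ with base-$b$ digits $i_v$, let $\zeta(i)=\sum_{v=0}^{r-1}i_vb^{2v}$. Identify the pair $(i,j)$ with the phase
$$\tau=b\,\zeta(i)+\zeta(j).\tag{1}$$
This is a bijection onto $\{0,\dots,R^2-1\}$.

A *$v$-interval* consists of $b^v$ consecutive integers in $\{0,\dots,R-1\}$, starting at a multiple of $b^v$. For $v\ge1$, its *children* are its $b$ subintervals of length $b^{v-1}$. For $v$-intervals $I,J$, the phases of the square $I\times J$ are consecutive. Its $b^2$ subsquares, indexed by digit pairs $(\alpha,\beta)$, occur in lexicographic order.

**Gates.** For $1\le v\le r$, each $v$-interval *owns* $(b-1)(2b-1)^{v-1}$ gates. A gate is *inside* an interval if its owner is contained in that interval. By induction, the number of gates inside a $v$-interval is
$$W_v=(2b-1)^v-b^v .$$

Fix a function $d:\{0,\dots,b-1\}^2\to\{0,\dots,b-1\}$. For a $v$-interval $J$, let $\Gamma(J,\alpha,\beta)$ consist of

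- all gates inside the first $\beta$ children of $J$, and
- the first $(b-1-\beta)W_{v-1}+b^{v-1}d(\alpha,\beta)$ gates owned by $J$.

Its size does not depend on the choice of the $v$-interval $J$:
$$|\Gamma(J,\alpha,\beta)|=(b-1)W_{v-1}+b^{v-1}d(\alpha,\beta)\le(b-1)(2b-1)^{v-1}.\tag{2}$$
The inequality also shows that $J$ owns enough gates.

**Carriers.** There are *depots* $0,1,\dots,R$. Create one *carrier* for each $v\in[r]$, each $v$-interval $I$, each pair $(\alpha,\beta)$, and each index $e$ from 1 to the size in (2). It starts at depot 0. For each $v$-interval $J=[h,h+b^v)$, from left to right, it makes two stops:

1. the $e$-th gate of $\Gamma(J,\alpha,\beta)$, which opens in the first phase of subsquare $(\alpha,\beta)$ of $I\times J$;
2. depot $h+b^v$, which opens just after the last phase of that subsquare.

A gate is *held* if it is the current stop of a carrier. Put $Z=(b-1)\sum_{v=0}^{r-1}W_v$, and let $u(h)$ be the largest $u\le r$ such that $b^u$ divides $h$.

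**Lemma 6** *In phase $(i,j)$ the following hold.*

1. *No gate has two carriers, and exactly $Z+\sum_{v=0}^{r-1}b^v d(i_v,j_v)$ gates are held.*
2. *Every gate whose owner lies entirely to the left of $j$ is held.*
3. *If a carrier holds a gate and came from depot $h$, then $h\le j$ and $h$ is at most the least element of the gate's owner.*
4. *At most $2^{u(h)}b^{u(h)+2}$ carriers are at depot $h$.*

Part 1 of Lemma 6 lets the number of held gates track $i$ or $j$. Parts 2 and 3 will keep carriers from returning to earlier stops, and part 4 keeps the depots small.

### Amplifying a Seat System

Let $\mathcal S$ have $K_0$ plays, $M_0$ arms and $N_0\ge K_0$ seats. We keep its arms, which we call *inner arms*, and add two arms $A$ and $B$. We use three families of gates and carriers, which share the depots. Every gate and every depot is an arm.

In a family of group size $w$, each carrier is a group of $w$ plays with the timetable above. Each gate also has $w$ *residents*. A resident is a play that is permitted, at cost 0, at its gate and at one target arm.

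| Family | $d(\alpha,\beta)$ | $w$ | Targets of a gate's residents | Held gates |
|---|---|---|---|---|
| 1 | $b-1-\beta$ | $N_0$ | inner arms, one resident per seat of $\mathcal S$ | $Z+R-1-j$ |
| 2 | $\alpha$ | $K_0$ | $A$ | $Z+i$ |
| 3 | $b-1-\alpha$ | $K_0$ | $B$ | $Z+R-1-i$ |

Finally, add batches $0,\dots,R-1$, each a copy of the plays of $\mathcal S$. Put $\delta=1/(2R)$. A play of batch $i'$ is permitted at $A$ at cost 0, at its permitted inner arms at cost $\delta i'$, and at $B$ at cost $2\delta i'$.

The next table gives the seats, together with the prices used in the proof.

| Arm | Seats | Value | Price in phase $(i,j)$ |
|---|---|---|---|
| inner | a copy of its seats for each layer $\ell=0,\dots,Z+R-1$ | $4\ell+2$ | $4j+2$ |
| $A$ | $(Z+R-1)K_0$ | $4R$ | $4j+2-\delta(i+\frac12)/\lambda$ |
| $B$ | $(Z+R-1)K_0$ | $4R$ | $4j+2+\delta(i-\frac12)/\lambda$ |
| gate | $w$ | $4R$ | $4h+1$ if held by a carrier that came from depot $h$; otherwise $4j+3$ |
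| depot $h$ | $3\cdot2^{u(h)}b^{u(h)+2}N_0$ | $4h$ | $4h$ |

Take $Q=4R$, and call the result the *coarse system*.

**Lemma 7** *In phase $(i,j)$, every optimal assignment of the coarse system fills all layers above $j$, leaves all layers below $j$ empty, and places batch $i$, and no other batch play, on the inner arms. The arms of batch $i$ and the occupied seats of layer $j$ form an assignment of $\mathcal S$. Every assignment of $\mathcal S$ arises in this way.*

In each phase, the coarse system thus leaves a tie among all assignments of $\mathcal S$. We break the tie with a small copy of the objective of $\mathcal S$. Because (1) is a term in $i$ plus a term in $j$, one scale for each batch and one for each layer serve all $R^2$ phases.

**Lemma 8** *If $\mathcal S$ has frontier size $F_0$, there is a seat system with at most $M_0+2^{r+2}R$ arms, at most $2^{r+4}b^2RN_0$ seats, and frontier size at least $R^2F_0$.*

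In Lemma 8 the number of arms grows only additively. With $b=2^r$, the number of seats grows by a factor of $R^{1+o(1)}$.

### Bounding the Frontier

We start from one play and one seat, apply Lemma 8 repeatedly, and finish with Lemmas 5 and 1.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all $M\ge3$ and $1\le s\le K$,*
$$c_\epsilon\,KM\min\{s^{1-\epsilon},\,2^{c_\epsilon M}\}\ \le\ F(K,M,s)\ \le\ 1+K\min\{Ms,\ 2^M-2\}.$$
*There is also an absolute constant $C$ such that, if $2\le s\le K$ and $M\ge2^{C(\log s)^{2/3}}$, then*
$$F(K,M,s)\ge KMs\cdot2^{-C(\log s)^{2/3}}.$$

Theorem 1 shows that, for unrestricted resources, the frontier has size at most $K^{1+o(1)}$ when $M=o(\log K)$. It reaches $K^{2-o(1)}M$ when $M/\log K\to\infty$. This answers the first question, and the next corollary answers the second.

**Corollary 1** *Let $\epsilon\in(0,1)$, $K\ge2$ and $M\ge C_\epsilon\log K$, with $C_\epsilon$ sufficiently large. There is an instance with the following property. Suppose that a complete bipartite graph on $\mathcal U\cup\mathcal V$ has edge weights $\lambda g_v-c'_{u,v}$, and that its best $\mathcal U$-saturated matching has weight $\mathrm{OPT}(\lambda)$ for every $\lambda>0$. Then $|\mathcal U||\mathcal V|\ge c_\epsilon K^{2-\epsilon}M$.*

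The graph in Corollary 1 may depend on the instance in any way. The graph of Chen and Xie has this form, with $|\mathcal U||\mathcal V|=K^2M$.

## The Online Learning Problem

One might try to spare `OnLinActPrf` its repeated matchings by computing a list of candidate profiles in advance. Theorem 1 limits this approach even when a single number is unknown.

**Corollary 2** *Under the assumptions of Corollary 1, there are known costs, known resource distributions and a known vector $\boldsymbol\mu$ with the following property. Let the reward means be $\lambda\boldsymbol\mu$, with $\lambda>0$ unknown. For every fixed list of fewer than $c_\epsilon K^{2-\epsilon}M$ profiles, there are $\lambda$ and $\Delta>0$ such that every learner confined to the list has regret at least $\Delta T$ over $T$ time slots, for all $T$.*

The gap $\Delta$ depends on the instance and can be very small. Corollary 2 does not rule out short lists of approximately optimal profiles.

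## Conclusion

This paper bounds the number of profiles needed to solve the user-centric selection problem exactly at every cost scale. When the number of arms grows faster than $\log K$, the worst case is $K^{2-o(1)}M$, against at most $KM+1$ for deterministic resources. In that range, the bipartite graph of Chen and Xie is nearly as small as an exact complete graph of its form can be. We leave open the subpolynomial factor, and the frontier size for structured costs such as distances on a line.

## Appendix: Proofs

### Proof of Lemma 1

Fix a separated set of maximum size. Pad the system to $M$ arms with one-seat arms that no play may use. Let $g_{m,1}\ge g_{m,2}\ge\cdots$ be the values on arm $m$. For large $H$, set
$$\mu_m=H+g_{m,1},\qquad P_{m,j}=(H+g_{m,j})/\mu_m,$$
with $P_{m,j}=0$ beyond the last seat. This defines a distribution on the positive integers with at most $s$ support points. Give each forbidden pair the cost $H$.

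Consider a parameter $\lambda$ in the separated set. A profile that respects permissions and capacities has objective $\lambda KH$ plus the objective of the assignment that occupies the best seats. Any other profile has objective at most $\lambda KH-\min\{\lambda,1\}H+O(1)$ as $H\to\infty$. For large $H$, the optimal profiles therefore come from optimal assignments, and the set remains separated. ∎

### Proof of Lemma 2

Order the values on arm $m$ as $g_{m,1}\ge g_{m,2}\ge\cdots$. Since $\lambda>0$, an optimal assignment with loads $n=(n_m)$ has reward $\sum_m\sum_{j\le n_m}g_{m,j}$. Let $F$ be the frontier size.

*A sequence of single moves.* Start with an assignment that is optimal on the first piece. At the next breakpoint, compare it with an assignment that is optimal on the next piece. View both as matchings of plays to seats. Their symmetric difference consists of alternating cycles and of alternating paths with both ends at seats.

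Both matchings are optimal at the breakpoint, so switching any one component preserves optimality. As long as the second matching has larger reward, some path raises the reward. Switching that path moves one unit of load between two different arms. We repeat until the rewards agree, at which point our assignment is optimal on the next piece.

Doing this at every breakpoint gives load vectors $n^0,\dots,n^L$ with $L\ge F-1$. Step $t$ moves one unit from some arm $m$ to another arm $m'$, and
$$g_{m',\,n^t_{m'}}>g_{m,\,n^t_m+1}.\tag{3}$$

*First bound.* Replace each value by its rank among the $V$ values. The sum of the occupied ranks lies in $[K,KV]$ and increases at every step. Hence $L\le K(V-1)$.

*Second bound.* Fix step $t$. Let $q_x$ be the number of seats of arm $x$ with value at least $g_{m',n^t_{m'}}$. The function $\Phi(n)=\sum_x\min\{n_x,q_x\}$ counts the occupied seats of at least this value. By (3), it never decreases along the sequence. Also, $n^t_{m'}\le q_{m'}$ and $n^t_m\ge q_m$.

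Put $S=\{x:n^t_x<q_x\}\cup\{m'\}$, which does not contain $m$. Write $n(S)=\sum_{x\in S}n_x$. For every $t'\ge t$,
$$n^{t'}(S)+\sum_{x\notin S}q_x\ \ge\ \Phi(n^{t'})\ \ge\ \Phi(n^t)\ =\ n^t(S)+\sum_{x\notin S}q_x .$$
So step $t$ raises the load of $S$ to a level below which it never falls again. Distinct steps therefore have distinct labels $(S,n^t(S))$. Since $S$ is a nonempty proper subset of the arms and $n^t(S)\in[K]$, we get $L\le K(2^M-2)$. ∎

### Proof of Lemma 3

If play $k$ uses arm $a_k$, the objective equals
$$\sum_k(\lambda\pi_{a_k}-c_{k,a_k})+\lambda\sum_m\ \sum_{\text{occupied seats }\sigma\text{ of }m}(g_\sigma-\pi_m),$$
where $g_\sigma$ is the value of seat $\sigma$. Condition 1 says exactly that the first sum is maximal over all choices of permitted arms. Condition 2 says exactly that the second sum is maximal over all sets of seats. By assumption, some assignment attains both maxima. ∎

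### Proof of Lemma 4

In phase $\tau$, the current stop costs at most $\Lambda^\tau/2\le\lambda/2$. It therefore beats each earlier stop by at least $\lambda/2$. Its payoff is nonnegative, because that of the first stop is. A later stop has payoff at most $QX\Lambda^\tau-\Lambda^{\tau+1}/2<0$. ∎

### Two conventions

In the proofs of Lemmas 5 and 8, we scale the costs of $\mathcal S$ so that it has a separated set $1=x_1<\dots<x_{F_0}$. We take $X=x_{F_0}$.

Both proofs first define *coarse* values and costs, and then add $\rho$ times *fine* values and costs. There are finitely many assignments. So, at any finite set of parameters and for small enough $\rho>0$, the optimal assignments are the coarse optima that maximize the fine objective.

### Proof of Lemma 5

Put $p=\lfloor K/K_0\rfloor$ and $q=\lfloor(M-2)/M_0\rfloor$. Take copies $j=0,\dots,q-1$ of the arms of $\mathcal S$, and give all seats in copy $j$ the coarse value $j+1$. Add a source with $K$ seats of value 0 and a sink with $K$ seats of value $q+1$.

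Take batches $i=0,\dots,p-1$ of the plays. A play of batch $i$ starts at the source. Its permitted arms in copy $j$ open in phase $iq+j$, and the sink opens in phase $(i+1)q$. The remaining $K-pK_0$ plays are permitted only at the source.

Use the coarse values as prices, with $Q=q+1$. By Lemmas 3 and 4, the coarse optima in phase $iq+j$ put earlier batches at the sink and later batches at the source. Batch $i$ takes an arbitrary assignment of $\mathcal S$ in copy $j$.

Let the fine values in copy $j$ be $\Lambda^{-j}$ times the values of $\mathcal S$. Let the fine costs of batch $i$ in each copy be $\Lambda^{iq}$ times the costs of $\mathcal S$. All other fine terms are 0. At $\lambda=\Lambda^{iq+j}x_f$, the fine objective of a coarse optimum is $\Lambda^{iq}(x_fG-C)$, where $G$ and $C$ refer to $\mathcal S$. Different phases have disjoint sets of coarse optima, and the $x_f$ are separated. Hence these $pqF_0$ parameters are separated. ∎

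### Proof of Lemma 6

Let $J_v$ be the $v$-interval containing $j$. A carrier with data $(v,I,\alpha,\beta,e)$ is at a gate exactly when $i\in I$ and $(\alpha,\beta)=(i_{v-1},j_{v-1})$. So the carriers of level $v$ hold the gates of $\Gamma(J_v,i_{v-1},j_{v-1})$, one each.

*Part 1.* This set lies inside $J_v$ and contains no gate inside $J_{v-1}$. The sets for different $v$ are therefore disjoint, and summing (2) gives the count.

*Part 2.* Take the smallest $J_v$ that contains the owner. The owner lies in a child of $J_v$ to the left of $J_{v-1}$. All gates inside that child are held.

*Part 3.* A carrier of level $v$ came from depot $\min J_v$. Both $j$ and the owner of its gate lie in $J_v$.

*Part 4.* Put $u=u(h)$. Only carriers of level at most $u$ stop at depot $h$. By (2), the number of carriers whose interval $I$ lies in a given $u$-interval is at most
$$\sum_{v=1}^u b^{u-v}\cdot b^2\cdot b(2b)^{v-1}\le 2^ub^{u+2}.$$
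If $u=r$, this counts all carriers.

If $u<r$, the $u$-intervals $J^-$ and $J^+$ on the two sides of $h$ are consecutive children of one interval. Consider a carrier at depot $h$, and let $\hat I$ be the $u$-interval containing its interval $I$. Its last gate visit was in the square $\hat I\times J^-$, and its next is in $\hat I\times J^+$. These squares are consecutive in time, so $i\in\hat I$. Thus all carriers at depot $h$ have the same $\hat I$, and the displayed bound applies. ∎

### Proof of Lemma 7

We verify Lemma 3 with the prices in the table. The counts of held gates follow from Lemma 6(1). Since $\lambda\ge1$, the prices of $A$ and $B$ differ from $4j+2$ by less than $1/2$.

*Carriers.* All gates and depots have prices in $[0,4R]$. Let $h$ be the last depot that a carrier has reached. Its current stop is either that depot, of price $4h$, or the next gate, of price $4h+1$. Earlier depots have price at most $4h-4$. A gate that precedes depot $h$ in the timetable has its owner in $[0,h)$, and there are two cases.

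- If that gate is held, Lemma 6(3) shows that its holder came from a depot $h'\le h-1$. Its price is at most $4h-3$.
- If it is not held, Lemma 6(2) gives $j\le h-1$. Its price is $4j+3\le4h-1$.

By Lemma 4, every carrier play strictly prefers its current stop.

*Residents.* A held gate has price at most $4j+1$ by Lemma 6(3), so its residents strictly prefer their targets. Any other gate has price $4j+3$, so its residents strictly prefer the gate.

*Batches.* Compared with its permitted inner arms, a play of batch $i'$ gains $\delta(i'-i-\frac12)$ at $A$ and $\delta(i-i'-\frac12)$ at $B$. So batches $i'>i$ strictly prefer $A$, and batches $i'<i$ strictly prefer $B$. Batch $i$ strictly prefers the inner arms and is indifferent among its permitted ones.

*Seats.* Suppose that all plays follow these preferences.

- Each gate has exactly $w$ plays and is full.
- Arm $A$ has $(Z+i)K_0+(R-1-i)K_0$ plays and is full.
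- Arm $B$ has $(Z+R-1-i)K_0+iK_0$ plays and is full.
- Each depot has value equal to its price, and has enough seats by Lemma 6(4).
- On each inner arm, the number of residents equals the number of seats in the $Z+R-1-j$ layers above $j$.

Condition 2 of Lemma 3 now holds exactly when the layers above $j$ are full and those below $j$ are empty. In that case, each inner arm has as many occupied seats in layer $j$ as it has plays of batch $i$. These choices are precisely the assignments of $\mathcal S$. At least one exists, so Lemma 3 applies. ∎

### Proof of Lemma 8

*Frontier.* For $\ell<R$, let the fine values in layer $\ell$ be $\Lambda^{-\zeta(\ell)}$ times the values of $\mathcal S$. Let the fine costs of batch $i'$ on the inner arms be $\Lambda^{b\zeta(i')}$ times the costs of $\mathcal S$. All other fine terms are 0.

Take $\lambda=\Lambda^{b\zeta(i)+\zeta(j)}x_f$. By Lemma 7, the fine objective of a coarse optimum is a constant plus
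$$\Lambda^{b\zeta(i)}(x_fG-C),$$
where $G$ and $C$ belong to the induced assignment of $\mathcal S$. So an optimal assignment induces one that is optimal for $\mathcal S$ at $x_f$, and this determines $f$. It also determines $i$, through the batch on the inner arms, and $j$, through the total load of those arms. Hence these $R^2F_0$ parameters are separated.

*Size.* We have $W_r\le2^rR-R$ and $Z+R=((2b-1)^r+1)/2\le2^rR$. The number of new arms is $3W_r+R+3\le2^{r+2}R$.

The gates, the inner arms, $A$ and $B$ have at most $6\cdot2^rRN_0$ seats in total. For $u<r$, at most $R/b^u$ depots have $u(h)=u$, and two depots have $u(h)=r$. So the number of depot seats is at most
$$3b^2RN_0\Big(\sum_{u<r}2^u+2\cdot2^r\Big)\le9\cdot2^rb^2RN_0 .$$
The total is at most $2^{r+4}b^2RN_0$. ∎

### Proof of Theorem 1

For the upper bound, each arm has at most $s$ distinct positive values $\mu_mP_{m,j}$. Together with 0, there are at most $Ms+1$ values, and Lemma 2 applies.

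For the lower bounds, take $b=2^r$, so that $R=2^{r^2}$. Put $\kappa=r^2+3r+4$ and $E=2^{r^2+r+2}$. Apply Lemma 8 a total of $L\ge0$ times to the system with one play and one seat. The result has at most $1+LE$ arms, at most $2^{L\kappa}$ seats and hence at most that many plays, and frontier size at least $2^{2r^2L}$.

Suppose that $2^{L\kappa}\le s\le K$ and $M\ge LE+3$. Lemmas 5 and 1 give
$$F(K,M,s)\ \ge\ \frac{K}{2\cdot2^{L\kappa}}\cdot\frac{M}{6(1+LE)}\cdot2^{2r^2L}
=\frac{KM}{12(1+LE)}\,2^{L(\kappa-6r-8)}.\tag{4}$$

For the first claim, fix $r$ with $6r+8\le\epsilon\kappa/2$, and take
$$L=\min\{\lfloor(\log s)/\kappa\rfloor,\ \lfloor(M-3)/E\rfloor\}.$$
The ratio $2^{\epsilon L\kappa/2}/(1+LE)$ is bounded below by a positive constant that depends only on $\epsilon$. So (4) is $\Omega_\epsilon(KM\,2^{(1-\epsilon)L\kappa})$. The claim follows because
$$2^{L\kappa}\ge2^{-\kappa}\min\{s,\ 2^{\kappa(M-3)/E}\}.$$

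For the second claim, take $r=\lceil(\log s)^{1/3}\rceil$ and $L=\lfloor(\log s)/\kappa\rfloor\le r$. Then $LE+3=2^{O(r^2)}$, so the condition on $M$ holds when $C$ is large enough. Moreover,
$$L(\kappa-6r-8)\ge\log s-\kappa-r(6r+8)=\log s-O(r^2).$$
Substituting in (4) finishes the proof. ∎

### Proofs of Corollaries 1 and 2

Take $s=K$ and $C_\epsilon\ge\max\{3,1/c_\epsilon\}$. Theorem 1 gives an instance with frontier size $F\ge c_\epsilon K^{2-\epsilon}M$.

After adding a constant to all costs, the graph in Corollary 1 is a seat system with $|\mathcal U|$ plays and $|\mathcal V|$ one-seat arms. Its frontier size is $F$. Lemma 2 gives $F\le1+|\mathcal U|(|\mathcal V|-1)\le|\mathcal U||\mathcal V|$.

In Corollary 2, the utility of a profile is $\lambda G-C$. Take a separated set of size $F$. Each listed profile is optimal at no more than one of its parameters, so at some parameter all listed profiles are suboptimal. Let $\Delta$ be their smallest gap there. ∎
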